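# The Minimax Ratio for Universal Investment in Horse Race Markets with Costs and Many Horses

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider an investor in $n$ races among $m$ horses with proportional transaction costs, who competes with the best stationary first-order Markov policy chosen in hindsight. We determine the largest fraction of that policy's wealth that can be guaranteed on every sequence of races, to within a factor $1+o(1)$, as $m$ and $n$ tend to infinity at arbitrary relative rates. The fraction does not depend on the odds or the costs. It is given by a one-dimensional saddle point formula, which becomes elementary when $n/m^2$ is bounded away from zero.**

***Index Terms*—Large alphabets, minimax regret, proportional transaction costs, universal investment.**

## I. Introduction

In a horse race market, one of $m$ assets pays off in each period and the money placed on the others is lost. When trading is costly, the best allocation depends on which asset has just won. The natural benchmark for an investor who makes no statistical assumptions is therefore the best Markov policy in hindsight. This work asks exactly how much of the benchmark's wealth can be guaranteed.

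Kelly [1] related growth in horse races to information. Cover [2] introduced universal investment, Ordentlich and Cover [3] found the optimal guarantee against constant rebalanced portfolios, and Blum and Kalai [4] extended Cover's policy to markets with commissions. Iyengar and Cover [5, Theorem 7] treated the Markov benchmark in horse races with costs. For $n>n_{\min}=2\lambda_{\max}/(1-\lambda_{\max})$, where $\lambda_{\max}$ is the largest cost rate, they guarantee the fraction
$$e^{-(1+n_{\min})}\,n^{-m(m-1)}.$$
(The sign of the exponent is misprinted in their statement.)

The optimal fraction is $e^{-R}$, where $R$ is Shtarkov's minimax regret [6] for Markov sources, so the strongest earlier results come from source coding. For fixed $m$, Jacquet and Szpankowski [7] and Takeuchi, Kawabata, and Barron [8] showed that $R-\frac12m(m-1)\log n$ converges to a constant given by a multiple integral. These results do not cover growing $m$. In that case the bounds of Tatwawadi, Jiao, and Weissman [9] and Han, Jana, and Wu [10] give the order $m^2\log(n/m^2)$ when $n/m^2$ is large, and leave a constant factor in the exponent undetermined. Precise large-alphabet results for memoryless sources are due to Szpankowski and Weinberger [11] and Yang and Barron [12].

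We determine $R$ with additive error $o(1)$ whenever both $m$ and $n$ tend to infinity. Our proofs use several earlier ideas. The combination of Whittle's formula with the tree function comes from [7], and the tilted distribution of the counts from [12]. The Fourier integral in growing dimension follows the approach of McKay and Robinson [13] and Barvinok and Hartigan [14] to related counting problems. The Gaussian linearizations are instances of the Hubbard–Stratonovich transformation.

The paper is organized as follows. Section II describes the market and states the results. Section III proves them for long horizons, where $n/m^2$ is bounded below. Section IV treats short horizons, where $n/m^2\to0$. Section V concludes.

## II. Universal Investment in Large Horse Races

There are $m\ge2$ assets. In race $k$, asset $y_k$ wins and pays $o_{y_k}>0$ for 1. Asset $i$ has cost rate $\lambda_i\in[0,1)$, so a dollar sent from asset $i$ to asset $j\ne i$ arrives as $\mu_{ij}=(1-\lambda_i)/(1+\lambda_j)$ dollars. Put $\mu_{ii}=1$. As in [5], the investor starts with one dollar in asset $y_0=1$.

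Before each race all wealth is in the last winner, and a decision specifies the fraction to be sent to each asset. A nonanticipating self-financing policy is thus a probability distribution $P$ on $y^n=(y_1,\dots,y_n)$, and its wealth is
$$\hat S_n=P(y^n)\prod_{k=1}^n\mu_{y_{k-1}y_k}o_{y_k}.$$
Stationary first-order Markov policies correspond to transition matrices. Let $k_{ij}$ count the transitions from $i$ to $j$, and let $r_i=\sum_jk_{ij}$. The wealth $S_n^*$ of the best such policy in hindsight is obtained by replacing $P(y^n)$ with
$$L(y^n)=\prod_{i,j}k_{ij}^{k_{ij}}\Big/\prod_ir_i^{r_i},\qquad 0^0=1.$$
Define $D=\sum_{y^n}L(y^n)$ and $R=R(m,n)=\log D$. Logarithms are natural. The following is Shtarkov's argument [6].

*Lemma 1:* For all odds and costs, $\max_P\min_{y^n}\hat S_n/S_n^*=e^{-R}$. The maximum is attained by $P=L/D$.

*Proof:* The ratio equals $P(y^n)/L(y^n)$. If it is always at least $a$, summing over $y^n$ gives $aD\le1$. □

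We introduce the quantities needed to evaluate $R$. Let $\alpha=n/m^2$ and $d=n/m$, and define $t\in(0,1)$, $z$, $\rho$, and $\Lambda$ by
$$\frac t{(1-t)^2}=\alpha,\qquad z=te^{-t},\qquad\rho=ez<1,\qquad\Lambda=m^2\log\frac1{1-t}+n\log\frac1\rho.$$
The tree function identity $\sum_kk^kz^k/k!=1/(1-t)$ shows that
$$\mathbf P(K=k)=(1-t)\,k^kz^k/k!,\qquad k\ge0,$$
is a distribution. Its cumulants are found by repeatedly applying $\frac t{1-t}\frac d{dt}$ to $-\log(1-t)$. Its mean is $\alpha$, and its variance $\sigma^2$, skewness $\gamma_3$, and excess kurtosis $\gamma_4$ satisfy
$$\sigma^2=\frac{t(1+t)}{(1-t)^4},\qquad\kappa:=\gamma_4-\gamma_3^2=\frac{2(3+6t+6t^2+t^3)}{(1+t)^3}.$$

Let $p$ be the distribution of the sum of $m$ independent copies of $K$. Put
$$s(r)=r!\,e^r/r^r,\qquad\Phi(x)=\sum_{r\ge0}s(r)p(r)^2x^r.$$
The series diverges at its radius of convergence $\rho^{-2}$, so $\Phi(x)x^{-d}$ has a unique minimizer, which we call $x$. The distribution $q(r)=s(r)p(r)^2x^r/\Phi(x)$ then has mean $d$. Let $V$ be its variance, and let $\beta=V/(m\sigma^2)$.

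Our main result is the following.

*Theorem 1:* As $m\to\infty$ and $n\to\infty$, at arbitrary relative rates, the optimal guarantee $e^{-R}$ satisfies
$$R=\Lambda+m\log\Phi(x)-n\log x-\tfrac12\log\beta+\tfrac\kappa4(1-\beta)^2+o(1).\tag{1}$$

For long horizons the saddle point can be eliminated.

*Theorem 2:* Fix $\delta>0$. As $m\to\infty$, uniformly in $n\ge\delta m^2$,
$$R=\Lambda-\frac m2\log\frac{2(1+t)}{(1-t)^2}+\frac{\log2}2+\frac\kappa8+\frac{(1-t)^2}{12t}-\frac{1+t}{8t}+o(1).\tag{2}$$

*Remark 1:* The case of fixed $m$ is covered by [7], [8]. For fixed $n$ we have $D\sim m^n$, because $L\le1$ with equality when $y_0,\dots,y_{n-1}$ are distinct. With Theorem 1, $R$ is therefore known to within $o(1)$ however $(m,n)$ tends to infinity.

*Remark 2:* If $m\to\infty$ and $n/m^6\to\infty$, expanding (2) at $t=1$ gives
$$R=\frac{m(m-1)}2\log\frac n{m^2}+\frac{m^2}2-\Big(m-\frac12\Big)\log2+\frac14+o(1).$$

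*Remark 3:* The guarantee $e^{-R}$ carries over to arbitrary nonnegative price relatives by the argument of [3]. Let the benchmark send a fixed fraction of its holding in $i$ to $j$ in each period, paying the cost of each transfer. Its wealth is a weighted sum of the returns along paths $y^n$, with weights at most $L(y^n)$. It suffices to place $L(y^n)/D$ dollars on each path.

*Example 1:* Let $n=2m^2$, so that $t=\frac12$. Then
$$R=(3\log2-1)m^2-\frac m2\log12+\frac{\log2}2+\frac{25}{108}+o(1).$$
The optimal loss per race tends to about $0.54$ nats. The bound in [5] allows a loss per race that grows like $\log m$. □

The proofs rest on a compound Poisson form of $K$. The $k^k$ maps of a $k$-set into itself decompose into connected components. The number of connected maps is $k!\,\ell_k$, where $\ell_k=k^{-1}\sum_{j<k}k^j/j!$ [15]. In particular, $\ell_1=1$ and $\ell_2=\frac32$. Hence, with $\nu_k=\ell_kz^k$,
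$$k^k=\sum_{\text{partitions of a }k\text{-set}}\ \prod_{\text{blocks }B}|B|!\,\ell_{|B|},\qquad\mathbf Ew^K=\exp\sum_{k\ge1}\nu_k(w^k-1),\tag{3}$$
and $\sum_k\nu_k=-\log(1-t)$. The number $k\ell_ke^{-k}$ is the probability that a Poisson variable of mean $k$ is less than $k$. It is positive and tends to $\frac12$, so for an absolute constant $c>0$,
$$c\rho^k/k\le\nu_k\le\rho^k/k.\tag{4}$$

The policy of Lemma 1 depends on the horizon. Theorem 2 shows that this dependence is cheap to remove.

*Corollary 1:* There is an absolute constant $c>0$ such that, for every $m\ge2$, a single policy satisfies
$$\hat S_n/S_n^*\ge c\,(m^2\log n)^{-2}e^{-R(m,n)}$$
for all $n\ge m^2$, all sequences, and all odds and costs.

*Proof:* Give weight $1/((j+1)(j+2))$, $j\ge0$, to the optimal policy for the horizon $N_j=\lfloor m^2(1+m^{-2})^j\rfloor$, continued arbitrarily afterward. The sum of $L$ over all continuations of $y^n$ is at least $L(y^n)$. The optimal policy for a horizon $N\ge n$ therefore guarantees $e^{-R(m,N)}$ at time $n$. For some $j=O(m^2\log n)$, the horizon $N=N_j$ lies between $n$ and $n+\alpha$.

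Theorem 2, together with $R=\frac12m(m-1)\log n+O_m(1)$ for bounded $m$ [7], shows that (2) holds with an absolutely bounded error for $n\ge m^2$. Now $\Lambda$ is the minimum over $z$ of $m^2\log\sum_kk^kz^k/k!-n\log(ez)$. Replacing $n$ by $N$ thus raises it by at most $\alpha\log(1/\rho)$, which is at most 1 because $\alpha\le\rho/(1-\rho)$ by (4). The second term of (2) decreases in $n$, and the others are bounded. Hence $R(m,N)\le R(m,n)+O(1)$. □

Every sequence of pairs $(m,n)$ has a subsequence along which $\alpha$ is bounded below or tends to zero. It is enough to prove Theorem 1 in these two cases.

## III. Long Horizons

In this section $\alpha\ge\delta$ and $m\to\infty$. Constants $c,C>0$ depend only on $\delta$, and all estimates are uniform in $n$. We call a quantity *negligible* if it is $O(e^{-m^c})$.

Let $(K_{ij})$ be an $m\times m$ matrix of independent copies of $K$, with row sums $r_i$ and column sums $r_j'$. It is the count matrix of a sequence ending at $v$ only on the event
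$$T_v=\Big\{\sum K_{ij}=n,\ \ r-r'=e_1-e_v\Big\}.$$
Write the number of such sequences as $F\prod r_i!/\prod K_{ij}!$. A sequence is determined by the lists of successors of each asset, so $0\le F\le1$. When all $r_i>0$, Whittle's formula [16] states that $F$ is the principal minor of $I-\Pi$ omitting index $v$, where $\Pi_{ij}=K_{ij}/r_i$. Grouping sequences by their counts gives
$$D=e^\Lambda\sum_v\mathbf E\Big[F\prod_is(r_i);\,T_v\Big].\tag{5}$$

Put $X_{ij}=(K_{ij}-\alpha)/\sigma$, and let $\psi$ be its characteristic function. By (4), $\sigma\asymp\alpha\asymp(1-\rho)^{-1}$, and the $j$th cumulant $\sum_kk^j\nu_k$ of $K$ is at most $j!(C\sigma)^j$. Thus $\mathbf Ee^{c|X_{ij}|}\le C$, and (3) gives
$$\log\psi(u)=-\frac{u^2}2-\frac{i\gamma_3u^3}6+\frac{\gamma_4u^4}{24}+O(|u|^5).\tag{6}$$
Let $\|u\|$ be the distance from $u$ to $2\pi\sigma\mathbb Z$, and let $h(u)=\log(1+\|u\|^2)$. Then $h(u+u')\le2h(u)+2h(u')$. Again by (3) and (4),
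$$-\log|\psi(u)|\asymp\sum_k\frac{\rho^k}k\Big(1-\cos\frac{ku}\sigma\Big)=\frac12\log\Big(1+\frac{2\rho(1-\cos(u/\sigma))}{(1-\rho)^2}\Big)\asymp h(u).\tag{7}$$

For real $\xi_{ij}$, set $u_{ij}=\theta_0+\theta_i-\theta_j+\xi_{ij}$, with $\theta_m=0$. Fourier inversion yields
$$\mathbf E\big[e^{i\sum\xi_{ij}X_{ij}};T_v\big]=(2\pi\sigma)^{-m}\int_{[-\pi\sigma,\pi\sigma]^m}e^{-i(\theta_1-\theta_v)/\sigma}\prod_{i,j}\psi(u_{ij})\,d\theta_0\cdots d\theta_{m-1}.\tag{8}$$

Call a set $\mathcal S$ of matrix positions *thin* if $|\mathcal S|\le2m$ and every column has at least $m/3$ positions outside $\mathcal S$. Let $\Omega$ be the box $\max_{0\le i<m}|\theta_i|\le A\sqrt{(\log m)/m}$, where $A$ is a large constant. We first show that the integral concentrates on $\Omega$, even if a thin set of factors is removed.

*Lemma 2:* Let $\mathcal S$ be thin, let $|\xi_{ij}|\le m^{-1/2}$, and let $\mathcal E=-\sum_{(i,j)\notin\mathcal S}\log|\psi(u_{ij})|$. Then, uniformly in $\mathcal S$ and $\xi$,
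$$\int_{\Omega^c}e^{-\mathcal E}=o(1)\int_\Omega e^{-\mathcal E}.$$

*Proof:* Write $b_{ij}=\theta_0+\theta_i-\theta_j$ and $W=\sum_{(i,j)\notin\mathcal S}h(b_{ij})$. By (7), $W\le C(\mathcal E+m)$. Averaging the identity $\theta_0=b_{ij}+b_{jk}-b_{ik}$ over the triples that avoid $\mathcal S$ gives $h(\theta_0)\le CW/m^2$.

Some row $l$ has at most four positions in $\mathcal S$ and contributes at most $2W/m$ to $W$. For each $j$, average the identity $\theta_l-\theta_j=b_{li}+b_{ij}-2\theta_0$ over the indices $i$ with $(l,i),(i,j)\notin\mathcal S$. There are at least $m/4$ of them. Summing over $j$, we obtain
$$m\,h(\theta_0)+\sum_jh(\theta_j-\theta_l)\le C(\mathcal E/m+1).\tag{9}$$

Since $\int_{\mathbb R}(1+u^2)^{-cm}du\le1$ for large $m$, summing over the possible $l$ shows that $\int e^{-\mathcal E/2}\le e^{Cm}$. The cube $|\theta_i|\le1/m$ shows that $\int e^{-\mathcal E}\ge e^{-Cm}m^{-m}$. Under the probability density proportional to $e^{-\mathcal E}$, we therefore have $\mathcal E\le4m\log m$ with probability $1-o(1)$. On this event the left side of (9) is at most $C\log m$ for some $l$.

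Fix $l\ne j$ and use the coordinates $\theta_0$ and $\phi_i=\theta_i-\theta_l$, $i\ne l$. Condition on all of them except $\phi_j$, and suppose that $m\,h(\theta_0)+\sum_{i\ne j}h(\phi_i)\le C\log m$. Between $m/4$ and $2m$ terms of $\mathcal E$ involve $\phi_j$. By (7), their sum lies between
$$cm\,h(\phi_j)-C\log m\qquad\text{and}\qquad Cm\,h(\phi_j)+C\log m.$$
The conditional probability that $\|\phi_j\|>\frac A2\sqrt{(\log m)/m}$ is thus at most $m^{C-cA^2}\le m^{-3}$. A union bound over $(l,j)$, together with (9) for $\theta_0$, completes the proof. □

Define
$$\Gamma=(2\pi m\sigma^2)^{-m/2}\,2^{-(m-1)/2},\qquad Q=\sum_i\frac{(r_i+r_i'-2d)^2}{16d^2}.$$

*Lemma 3:* a) If an event $\mathcal B$ depends only on a thin set of entries, then $\mathbf P(\mathcal B\cap T_v)\le\mathbf P(\mathcal B)\,\Gamma e^{C\log^2m}$.

b) Uniformly in $v$, $\ \mathbf E[e^{-Q};T_v]=\Gamma\exp\big(\kappa/8-\sigma^2/(8\alpha^2)+o(1)\big)$.

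*Proof:* The form $m^2\theta_0^2+\sum_{i,j}(\theta_i-\theta_j)^2$ has determinant $m^2\cdot2^{m-1}m^{m-2}$. The integral of the corresponding Gaussian function is therefore $(2\pi\sigma)^m\Gamma$. Under the normalized Gaussian density we may write
$$\theta_0=U/m,\qquad\theta_i-\theta_j=(G_i-G_j)/\sqrt{2m},$$
with $U,G_1,\dots,G_m$ independent standard normal variables. The box $\Omega$ has Gaussian probability $1-o(1)$.

For a), condition on the entries in the thin set and apply Fourier inversion to the others. The conditional probability of $T_v$ is at most $(2\pi\sigma)^{-m}\int e^{-\mathcal E}$, with $\xi=0$. On $\Omega$, (6) gives $\mathcal E=\frac12\sum_{i,j}u_{ij}^2+O(\log^2m)$. Lemma 2 now gives the bound.

For b), take further independent standard normal variables $g_i$, and let a tilde denote subtraction of the average. Set
$$\xi_{ij}=\frac\sigma{\sqrt8\,d}(\tilde g_i+\tilde g_j).$$
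On $T_v$, the average of $e^{i\sum\xi_{ij}X_{ij}}$ over $g$ is $e^{-Q}$. By a), the values of $g$ with $\max|\tilde g_i|>m^{0.01}$ contribute $o(\Gamma)$. For the other values, $|\xi_{ij}|\le Cm^{-0.99}$.

Since $\xi$ is symmetric with zero sum,
$$\sum u_{ij}^2=m^2\theta_0^2+\sum(\theta_i-\theta_j)^2+\sum\xi_{ij}^2.$$
On $\Omega$, the integrand of (8) is thus the Gaussian function times
$$\Xi=\exp\Big(-\frac12\sum\xi_{ij}^2-\frac{i\gamma_3}6\sum u_{ij}^3+\frac{\gamma_4}{24}\sum u_{ij}^4+o(1)\Big),\qquad|\Xi|\le e^{C\log^2m}.$$

A polynomial of degree at most four in Gaussian variables deviates from its mean by more than $y\ge2$ standard deviations with probability at most $e^{-c\sqrt y}$ [17, Theorem 6.7]. Apply this with $y=m^{0.01}$ to
$$U,\qquad\sum\tilde G_i^2,\qquad\sum\tilde g_i^2,\qquad\sum\tilde g_i\tilde G_i^2,\qquad\sum_{i,j}(G_i-G_j)^4.$$
Their means are $0$, $m-1$, $m-1$, $0$, and $12m(m-1)$. Their variances are $1$, $O(m)$, $O(m)$, $O(m)$, and $O(m^3)$. The exceptional set is negligible, even after multiplication by $e^{C\log^2m}$. On the rest of $\Omega$, terms odd in $\theta_i-\theta_j$ cancel, and
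$$\sum\xi_{ij}^2=\frac{\sigma^2}{4\alpha^2}+o(1),\qquad\sum u_{ij}^4=3+o(1),$$
$$\sum u_{ij}^3=\frac{3U}m\sum\tilde G_i^2+\frac{3\sigma}{\sqrt8\,d}\sum\tilde g_i\tilde G_i^2+o(1)=3U+o(1).$$
Since $\mathbf Ee^{-i\gamma_3U/2}=e^{-\gamma_3^2/8}$, the box contributes the asserted value. The same calculation bounds the average of $|\Xi|$ by a constant. By Lemma 2, the complement of the box contributes $o(\Gamma)$. □

*Lemma 4:* There is an event $\mathcal A$ such that $\mathbf P(T_v\setminus\mathcal A)/\Gamma$ is negligible and, uniformly on $T_v\cap\mathcal A$,
$$F\sim1/m,\qquad\prod_is(r_i)\sim(2\pi d)^{m/2}e^{1/(12\alpha)-Q}.$$

*Proof:* Split the indices into two halves. Let $\mathcal A$ require that $\max|X_{ij}|\le m^{0.01}$, and that all the sums
$$\sum_jX_{ij},\qquad\sum_jX_{ijle}X_{lj}\Big|_{X_{ijle}=X_{ij},\ l\ne i},\qquad\sum_iX_{ii},\qquad\sum_{j\ne i,\ j\text{ in one half}}X_{ij}X_{ji}$$
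have modulus at most $m^{0.6}$. The second of these is the inner product of two distinct rows of $X$. Each condition involves a thin set of entries, and each sum has independent centered terms. By truncation and Hoeffding's inequality, each condition fails with negligible probability. Lemma 3a) gives the first assertion.

On $T_v\cap\mathcal A$ we have $r_i/d=1+O(m^{-0.4})$ and $\sum(r_i-d)=0$. Stirling's formula gives
$$\sum_i\log s(r_i)=\frac m2\log(2\pi d)+\frac1{12\alpha}-\sum_i\frac{(r_i-d)^2}{4d^2}+o(1).$$
The last sum is $Q+o(1)$, since $r-r'=e_1-e_v$.

Next let $N=\Pi-\mathbf 1\mathbf 1^t/m$. Its entries are
$$N_{ij}=\frac\sigma{r_i}(X_{ij}-\bar X_i),$$
where $\sigma/r_i=O(1/m)$ and the row average $\bar X_i$ is $O(m^{-0.4})$. The entries of $NN^t$ are $O(m^{-0.98})$ on the diagonal and $O(m^{-1.4})$ elsewhere. Thus $\|N\|=O(m^{-0.2})$ and $\|N\|_F^2=O(m^{0.02})$, which gives $\sum_{j\ge3}|\operatorname{tr}N^j|=o(1)$.

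In $\operatorname{tr}N$ and $\operatorname{tr}N^2$, replacing $r_i$ by $d$ and $\bar X_i$ by zero causes an error $O(m^{-0.38})$. What remains is $O(m^{-0.4})$ by the definition of $\mathcal A$. Hence $\det(I-N)\to1$.

Let $f$ be the row vector of principal minors of $I-\Pi$ of order $m-1$. The adjugate of $I-\Pi$ is $\mathbf 1f$. Therefore $f\Pi=f$ and $\sum_jf_j=\det(I-N)$. Since $r\Pi=r'$, the vector $\pi=f/\sum_jf_j$ satisfies
$$(\pi-r/n)(I-N)=(e_v-e_1)/n.$$
It follows that $F=f_v\sim r_v/n+O(1/n)\sim1/m$. □

*Proof of Theorem 2:* We have $s(r)\le\sqrt{2\pi(r+1)}$, so the arithmetic–geometric mean inequality gives $F\prod s(r_i)\le C(2\pi d)^{m/2}$ throughout $T_v$. The complement of $\mathcal A$ can therefore be ignored in (5). By Lemmas 3 and 4,
$$D\sim e^\Lambda(2\pi d)^{m/2}\,\Gamma\exp\Big(\frac\kappa8+\frac1{12\alpha}-\frac{\sigma^2}{8\alpha^2}\Big).$$
Finally, $(2\pi d)^{m/2}\Gamma=\sqrt2\,(\alpha/(2\sigma^2))^{m/2}$. Substituting the values of $\alpha$ and $\sigma^2$ gives (2). □

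*Proof of Theorem 1 for $\alpha\ge\delta$:* Put $y=(r-d)/(\sigma\sqrt m)$. Fourier inversion with (6) and (7) gives the local Edgeworth expansion, uniformly in $r$:
$$\sigma\sqrt m\,p(r)=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\Big(1+\frac{\gamma_3H_3(y)}{6\sqrt m}+\frac{\gamma_4H_4(y)}{24m}+\frac{\gamma_3^2H_6(y)}{72m}\Big)+O(m^{-3/2}).$$
Here $H_j$ are the monic Hermite polynomials.

Evaluate $\Phi$ at $x_b=\exp(-1/(2d)+b/(m\sigma))$, with $b$ bounded. For $|y|\le\log m$,
$$s(r)x_b^{r-d}=\sqrt{2\pi d}\,\exp\Big(\frac{by}{\sqrt m}+\frac1{12m\alpha}-\frac{\sigma^2y^2}{4m\alpha^2}+o(1/m)\Big).$$
The terms with $|y|>\log m$ have relative size $o(1/m)$, by the bound $p(r)\le C/(\sigma\sqrt m)$ and the exponential moments of $y$. By Poisson summation, the remaining sum can be replaced by an integral with relative error $o(1/m)$.

Under the normal law of variance $\frac12$, the means of $H_4$, $H_3^2+H_6$, and $yH_3$ are $\frac34$, $0$, and $-\frac34$. Therefore
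$$m\log\big(\Phi(x_b)x_b^{-d}\big)=\frac m2\log\frac\alpha{2\sigma^2}+\frac{\gamma_4}{16}+\frac{b^2-b\gamma_3}4+\frac1{12\alpha}-\frac{\sigma^2}{8\alpha^2}+o(1).$$
The left side is convex in $b$, so its minimizer is $\gamma_3/2+o(1)$. At the minimizer, the second and third terms sum to $\kappa/16+o(1)$. The same expansion shows that $\beta\to\frac12$. Thus the right sides of (1) and (2) differ by $o(1)$. □

## IV. Short Horizons

Now let $m,n\to\infty$ with $\alpha\to0$. Passing to a subsequence, we may assume that $d$ has a limit in $[0,\infty]$. Constants may depend on this limit. We have $z\sim\alpha$ and $m\sigma^2\sim d$. Put
$$n_1=m^2z\sim n,\qquad\varepsilon=(1+d)/m\to0,\qquad a_0=\max(1,d^{-1/2}).$$
Note that $\alpha a_0^2\le\varepsilon$.

We begin with a different exact expression for $D$. By symmetry, we may let $y_0$ be free and fix $y_n=1$. Given the counts $r$ of $y_0,\dots,y_{n-1}$, take $n$ labeled tokens, $r_i$ of color $i$, and one further terminal token of color 1. Each sequence arises from $\prod r_i!$ orderings of the tokens that end with the terminal one.

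A *bundle* of size $k\ge2$ consists of $k$ nonterminal tokens of one color (its tails), $k$ tokens of one color (its heads), and a bijection from tails to heads. We view the bijection as $k$ arrows. A *system* is a collection of bundles in which no token is a tail twice or a head twice. Let $M$ be its number of arrows, and give it the weight
$$W=n_1^{n-M}e^{-n_1}\prod_i\frac1{r_i!\,r_i^{r_i}}\prod_{\text{bundles}}k!\,\ell_k.$$

Expand each $k_{ij}^{k_{ij}}$ by (3). The blocks of size at least two form a system whose arrows point from tokens to their successors. A given system is compatible with $(n-M)!$ orderings if its arrows form no cycle, and with none otherwise. Writing $P_1$ for the Poisson distribution of mean $n_1$, we obtain
$$D=\sum_r\ \sum_{\text{acyclic systems}}\frac W{P_1(n-M)}.\tag{10}$$
Let $I(\tau)$ be the sum of $We^{\tau M}$ over all $r$ and all systems. Let $I^-$ be the part of $I(0)$ in which the terminal token is not a head. Let $I^c$ be the part of $I^-$ in which there is a cycle.

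These sums have Gaussian representations. Define
$$G_r(u)=r!\,[w^r]\exp\Big(w+\sum_{k\ge2}u_kw^k\Big).$$
The coefficient of $\prod u_k^{N_k}$ in $\prod_iG_{r_i}(u)$ is $\prod k!^{N_k}$ times the number of ways to choose disjoint tail sets, $N_k$ of each size $k$. The same holds for head sets, with $r^+=r+e_1$ in place of $r$. Tails and heads can then be matched in $\prod N_k!\,k!^{N_k}$ ways.

Let $\zeta_2,\zeta_3,\dots$ be independent standard complex normal variables, so that $\mathbf E\zeta_k^a\bar\zeta_k^b=a!\,1_{a=b}$. Then
$$\sum_{\text{systems}}\Big(\frac{e^\tau}{n_1}\Big)^M\prod_{\text{bundles}}k!\,\ell_k=\mathbf E\prod_iG_{r_i}(u)\overline{G_{r_i^+}(u)},\qquad u_k=\sqrt{\ell_k}\Big(\frac{e^\tau}{n_1}\Big)^{k/2}\zeta_k.\tag{11}$$

Let $\hat p$ be the generating function of $p$. For a power series $U(w)$, write $Up$ for the sequence with generating function $U\hat p$. Shift $\zeta_k$ by $m\sqrt{\nu_k}\,e^{\tau k/2}$ in (11), and set
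$$b_k=m\nu_k(e^{\tau k}-1)+\sqrt{\nu_k}\,e^{\tau k/2}\zeta_k,\qquad B(w)=\sum_{k\ge2}b_k(w^k-1),\qquad f=e^Bp.$$
After the shift,
$$G_r(u)=r!\,(mz)^{-r}(1-t)^{-m}e^{\sum b_k}f(r).$$
The factors $e^{\sum b_k}$ and the change of Gaussian density combine to the constant $\exp\sum_{k\ge2}m^2\nu_k(e^{\tau k}-2)$.

Introduce the inner product
$$\langle g,g'\rangle=\Phi(x)^{-1}\sum_rs(r)x^rg(r)\overline{g'(r)},$$
for which $\|p\|=1$. Put
$$e_\theta(r)=e^{i\theta(r-d)},\qquad f_*(r)=\frac{(r+1)f(r+1)}{mz},\qquad\Psi=\langle e_\theta f,f\rangle,\qquad\Psi_*=\langle e_\theta f,f_*\rangle.$$
Enforcing $\sum r_i=n$ by Fourier inversion, and writing $\mathcal N=e^\Lambda\Phi(x)^mx^{-n}$, we get
$$I(\tau)=\mathcal N\exp\Big(\sum_{k\ge2}m^2\nu_k(e^{\tau k}-1)\Big)\frac1{2\pi}\int_{-\pi}^\pi\mathbf E\big[\Psi^{m-1}\Psi_*\big]\,d\theta.\tag{12}$$
The same formula with $\tau=0$ and $\Psi$ in place of $\Psi_*$ gives $I^-$.

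The next lemma collects the facts about $q$ needed to evaluate (12). Let $\chi(\theta)=\langle e_\theta p,p\rangle$ and $\omega^2=\min(d\theta^2,1)$.

*Lemma 5:* a) We have $V\asymp d$ and $|\chi(\theta)|\le1-c\omega^2$ for $|\theta|\le\pi$. For fixed $y$, $\chi(y/\sqrt{mV})^m\to e^{-y^2/2}$.

b) Let $a_\pm=a_0\exp(\pm A/\sqrt{1+d})$, with $A$ a large constant. If $U$ is analytic on $|w|\le a_+$ and $g=Up$, then
$$\|g\|^2+(1+d)\big\|r^{-1/2}1_{r\ge1}\,g\big\|^2\le C\sqrt{1+d}\,\max_\pm\int_{-\pi}^\pi|U(a_\pm e^{i\theta})|^2e^{-cd\theta^2}d\theta.$$

c) The numbers $\varphi_k=\langle(w^k-1)p,p\rangle$ satisfy $|\varphi_k|\le C^k/d$ for $k\ge2$, and $d\varphi_2=V/d-1+o(1)$.

*Proof:* We have $\hat p(w)=\exp\sum_km\nu_k(w^k-1)$ and $\sum_kkm\nu_k=d$. For fixed real $y$ and $a=a_0e^{y/\sqrt{1+d}}$, the bound $\nu_k\le(C\alpha)^k$ gives $\hat p(a)a^{-d}\le C$. Retaining the decay from the term $k=1$,
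$$|\hat p(ae^{i\theta})|\,a^{-d}\le Ce^{-cd\theta^2}.\tag{13}$$

Suppose first that $d\to\infty$. Fourier inversion and (13) give the local normal limit theorem for $p$, and also $p(r)\le C_yd^{-1/2}e^{-y|r-d|/\sqrt d}$ for every fixed $y>0$. With the trial value $x=e^{y/\sqrt d}$, the law of $(r-d)/\sqrt d$ under $q$ therefore tends, with all moments, to the normal law of mean $y/2$ and variance $\frac12$. The convergence is locally uniform in $y$. The true $x$ thus has $y\to0$. It follows that $V\sim d/2$, and that $q(r)\ge c/\sqrt d$ for $|r-d|\le\sqrt d$.

Suppose next that $d$ is bounded. Then $p(r)\sim e^{-d}d^r/r!$ for fixed $r$. Cauchy's bound on the circle of radius $y/d$ gives $p(r)\le C_y(d/y)^r$ for every fixed $y>0$. With the trial value $x=y/d$, the weights defining $q$ are thus asymptotically proportional to $(eyd)^r/(r!\,r^r)$, with geometrically dominated tails. The true $x$ therefore has $y\asymp1$. Hence $q(0)\asymp1$ and $q(1)\asymp d$, and each positive integer moment of $q$ is $O(d)$. Also $V\sim d$ if $d\to0$.

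In the first case $q$ has a uniform component on $\asymp\sqrt d$ consecutive integers, and in the second it has the atoms at 0 and 1. These give the bound on $|\chi|$. In both cases the third absolute central moment is $O(d^{3/2}+d)$, which gives the limit in a).

In both cases, moreover, $\Phi(x)x^{-d}\ge c$ and $\log(x/a_0^2)=O((1+d)^{-1/2})$. Since $s(r)\asymp\sqrt{r+1}$, for large $A$ we have
$$\frac{s(r)x^r}{\Phi(x)}\Big(1+\frac{1+d}{\max(r,1)}\Big)\le C\sqrt{1+d}\,\max_\pm a_\pm^{2(r-d)}.$$
Parseval's identity and (13) now prove b).

For c), if $d\to0$, the bounds $p(r)\le Cd^r$ and $x\le C/d$ give $\langle w^kp,p\rangle\le C^k$, which suffices. Otherwise $d\ge c$. On the circles $|w|=a_\pm$,
$$w^k-1=k(w-1)+O(C^k|w-1|^2),\qquad|w-1|\le C(d^{-1/2}+|\theta|).$$
So b) gives $\varphi_k=k\varphi_1+O(C^k/d)$.

Let $T(w)=\sum_kkm\nu_k(w^k-1)$. Differentiating $\hat p$ shows that
$$(r-d)p=Tp,\qquad(r-d)^2p=(T^2+wT')p.$$
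Since $q$ has mean $d$, the first identity gives $\sum_kk\nu_k\varphi_k=0$. Hence $\varphi_1=O(\alpha/d)$, and the bound on $\varphi_k$ follows. On the two circles, $T^2=d^2(w-1)^2(1+O(\alpha))$. The second identity and b) then give
$$V=d^2(\varphi_2-2\varphi_1)+d+O(\alpha d),$$
which completes c). □

*Lemma 6:* We have
$$I(0)\sim I^-\sim\frac{\mathcal N}{\sqrt{2\pi mV}}\exp\Big(\frac32\Big(1-\frac Vd\Big)^2\Big).$$
Moreover, $I(\tau)\le CI(0)\exp\big(\tau(n-n_1)+Cd^2\tau^2\big)$ for $|\tau|\le6$.

*Proof:* Put
$$Y=d|\tau|+\sum_{k\ge2}2^{-k}|\zeta_k|,\qquad\eta=Y\sqrt{\varepsilon/m}.$$
Then $|b_k|\le(C\alpha)^{k/2}Y$. On the circles $|w|=a_\pm$ this gives $|B|\le C\eta(1+\sqrt d\,|\theta|)$. For $d\ge1$, use $|w^k-1|\le C^k(d^{-1/2}+|\theta|)$; for $d<1$, use $\alpha a_0^2=1/m$. Lemma 5b) now yields
$$\|f-p\|\le C\eta e^{C\eta^2},\qquad\|f-p-Bp\|\le C\eta^2e^{C\eta^2}.$$
Also $\|(e_\theta-1)p\|\le C\omega$. Expanding the inner product,
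$$\Psi=\chi(\theta)+2\operatorname{Re}\sum_kb_k\varphi_k+O\big((\eta\omega+\eta^2)e^{C\eta^2}\big).\tag{14}$$
By Lemma 5c), $|\sum b_k\varphi_k|\le CY/m$. Using Lemma 5a) and the arithmetic–geometric mean inequality to absorb the term $\eta\omega$, we get
$$|\Psi|\le\exp\big(-c\omega^2+(CY+C\varepsilon Y^2)/m\big).\tag{15}$$

The generating function of $f_*$ is that of $f$ multiplied by
$$1+\frac1{mz}\sum_{k\ge2}k(m\nu_k+b_k)w^{k-1}.$$
On the two circles this is $1+O(\sqrt\varepsilon(1+Y))$. Hence $|\Psi_*-\Psi|\le C\sqrt\varepsilon(1+Y)e^{C\eta^2}$.

The integrand in (12) is consequently at most $C\exp(-cm\omega^2+CY+C\varepsilon Y^2)$ in modulus. The variable $Y-d|\tau|$ has Gaussian tails, and $\varepsilon\to0$, so
$$\mathbf Ee^{CY+C\varepsilon Y^2}\le Ce^{Cd^2\tau^2},\qquad\int_{-\pi}^\pi e^{-cm\omega^2}d\theta\le C/\sqrt n.\tag{16}$$

Now take $\tau=0$. The region $d\theta^2>1$ contributes $O(e^{-cm})$ to the integral. In the remaining region put $\theta=y/\sqrt{mV}$. Since $m\sqrt{\nu_2}\sim\sqrt{3/2}\,d$, Lemma 5 and (14) show that, for fixed $y$ and almost every $\zeta$,
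$$\Psi^{m-1}\Psi_*=\exp\Big(-\frac{y^2}2+2\sqrt{\frac32}\Big(\frac Vd-1\Big)\operatorname{Re}\zeta_2\Big)+o(1).$$
The same holds for $\Psi^m$. Dominated convergence proves the first assertion. The second follows from (12), (16), and
$$\sum_{k\ge2}m^2\nu_k(e^{\tau k}-1)=\tau(n-n_1)+O(d^2\tau^2).$$
□

It remains to show that cycles are rare.

*Lemma 7:* We have $I^c=o(I^-)$.

*Proof:* Fix $r$ and the number of bundles of each size from each color to each color. The corresponding systems in $I^-$ have equal weights. Let $M_{ij}$ be the number of arrows from color $i$ to color $j$.

Form the directed multigraph of these arrows on the colors with $r_i>0$. Add a vertex $*$, with edges to and from each color $i$ that bring both degrees of $i$ up to $r_i$. A uniformly random system, with the added edges assigned to the unused tokens at random, pairs the incoming and outgoing edges at each color uniformly. It is acyclic exactly when every resulting closed trail meets $*$.

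The BEST theorem [18] states that a balanced directed multigraph with labeled edges has $t_*\prod_v(\deg v-1)!$ Euler circuits, where $t_*$ counts the spanning trees directed toward $*$. Each acyclic pairing extends to $(\deg*-1)!$ circuits. The acyclic fraction is therefore $t_*/\prod_{r_i>0}r_i$; both are zero if $\deg*=0$.

This ratio is the probability that no cycle appears when each color chooses an outgoing edge uniformly and independently. By the union bound, the cyclic fraction is at most
$$\sum_{\text{simple cycles of colors}}\ \prod_{(i,j)\text{ on the cycle}}\frac{M_{ij}}{r_i},$$
where loops count as cycles.

Expand each $M_{ij}$ as a sum over marked bundles. The bundles marked along a simple cycle are distinct. Choosing one of size $k$ from $i$ to $j$ contributes
$$k\,\ell_k\,n_1^{-k}\,\frac{r_i!}{(r_i-k)!}\,\frac{r_j!}{(r_j-k)!}$$
and removes $k$ available tails and heads. Apply (11) to the remaining bundles. In (12), each marked bundle then contributes $k\nu_k$. A color on the cycle, with outgoing size $k$ and incoming size $k'$, contributes $\langle e_\theta r^{-1}w^kf,\,w^{k'}f\rangle$ in place of $\Psi$. By Lemma 5b), its modulus is at most
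$$C(1+d)^{-1}(Ca_0)^{k+k'}e^{C\eta^2}.$$

There are at most $m^l$ simple cycles of length $l$, and
$$\frac m{1+d}\sum_{k\ge2}k\nu_k(Ca_0)^{2k}\le C\varepsilon^{-1}(\alpha a_0^2)^2\le C\varepsilon.$$
Using (15) for the other colors, and then (16), we find
$$\frac{I^c}{\mathcal N}\le C\sum_{l=1}^m(C\varepsilon)^l\int_{-\pi}^\pi e^{-c(m-l)\omega^2}d\theta=O\Big(\frac\varepsilon{\sqrt n}+(C\varepsilon)^{m/2}\Big)=o(n^{-1/2}).$$
Lemma 6 gives $I^-\asymp\mathcal N/\sqrt n$, which proves the claim. □

*Proof of Theorem 1 for $\alpha\to0$:* The largest value of $P_1$ is asymptotic to $(2\pi n_1)^{-1/2}$. Thus (10) and Lemmas 6 and 7 give
$$D\ge(1-o(1))\sqrt{2\pi n_1}\,(I^--I^c)\sim\sqrt{2\pi n_1}\,I(0).$$

For the upper bound, drop the acyclicity condition in (10). Give each system probability $W/I(0)$, and let $\Delta=M-(n-n_1)$. For large $m$ we have $|\Delta|\le n_1$. Lemma 6 states that
$$\mathbf Ee^{\tau\Delta}\le Ce^{Cd^2\tau^2},\qquad|\tau|\le6.$$
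Recall that $d^2/n_1\to0$. Taking $\tau=\pm1/(1+d)$ shows that $\Delta/\sqrt{n_1}\to0$ in probability. Taking $\tau=\pm6y/n_1$ shows that
$$\mathbf P(|\Delta|\ge y)\le Ce^{-3y^2/n_1},\qquad0\le y\le n_1.$$
By Stirling's formula, the variable $1/\big(\sqrt{2\pi n_1}\,P_1(n_1-\Delta)\big)$ tends to 1 in probability and is at most $Ce^{\Delta^2/n_1}$. It is therefore uniformly integrable, and its mean tends to 1. Hence
$$D\sim\sqrt{2\pi n_1}\,I(0)\sim e^\Lambda\,\Phi(x)^mx^{-n}\sqrt{\frac dV}\,\exp\Big(\frac32\Big(1-\frac Vd\Big)^2\Big).$$
Since $\kappa\to6$ and $\beta\sim V/d\asymp1$, this is (1). □

## V. Conclusion

Against stationary first-order Markov policies in a horse race market, the best guarantee is $e^{-R}$ for all odds and proportional costs. Theorem 1 evaluates it to within a factor $1+o(1)$ when both the number of horses and the horizon grow, and Theorem 2 gives a closed form when $n/m^2$ is bounded below. The same formulas give the worst-case redundancy of first-order Markov sources over large alphabets.

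We have not given a rate for the error terms, nor shown that the optimal policy can be computed in time polynomial in $m$ and $n$. Our arguments also use first-order memory in an essential way, and we leave the corresponding formula for longer memory open.
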